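# A Short Proof of Optimality for Fixed-Confidence Multiple Change Point Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating the jumps of a piecewise constant function from noisy, adaptively chosen queries is a basic task in experimental design. Lazzaro and Pike-Burke (2025) proposed the MCPI algorithm for finding $N$ jumps with confidence $1-\delta$. Their main theorem states that MCPI is correct and has optimal expected sample complexity as $\delta\to0$. We give a short proof of this theorem for the same algorithm, threshold and environments. Correctness follows from one martingale, and the sample complexity follows from inspecting the last time each arm is played. We also give a complete argument for jumps of equal size, a case in which the original proof has a gap.

## 1. Introduction

An experimenter searching for the temperature at which a material changes phase, or the load at which a server saturates, pays for every measurement and needs a reliable answer. Lazzaro and Pike-Burke (2025) model this as a bandit problem whose mean rewards are piecewise constant along the arms. Their main result (their Theorem 5.7) concerns the Multiple Change Point Identification (MCPI) algorithm. It says that MCPI returns $N$ true change points with probability greater than $1-\delta$, and that its stopping time $\tau$ satisfies

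$$\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le 8\sigma^2\sum_{j=1}^N\frac1{\Delta_{(j)}^2}.\tag{1}$$

Here $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$ are the sizes of the changes and $\sigma^2$ is the noise variance.

The original proof is the only one we know of. For correctness, it sums a self-normalized deviation inequality of Magureanu et al. (2014) over time. For (1), it imports a concentration lemma of Degenne et al. (2019), analyses a separate good event for every horizon, sums the resulting tail bounds, and inverts an implicitly defined time.

In this paper we prove the theorem (Theorem 5.3) without any of these steps. The only probability inequalities we need are Ville's inequality and the Gaussian tail bound. The argument consists of three observations.

1. Where there is no change, the stopping statistic is controlled by an explicit martingale (Proposition 4.1).
2. An arm is played only while its count is below a known cap, so its last play bounds its final count (Lemma 4.2).
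3. Resampling the larger of two estimates cannot raise their minimum. As a result, each phase invests heavily in at most one change point (Lemma 5.2).

The third observation is needed only when some changes have equal size.

## 2. Related Work

**Change Points Under Bandit Feedback.** The problem, the algorithm and the theorem are due to Lazzaro and Pike-Burke (2025), who build on Track-and-Stop (Garivier and Kaufmann, 2016). From their analysis we keep the idea of limiting the number of tracking rounds through inequality (2) below. Graf and Thuot (2026) study a different algorithm on a continuous domain. Their bounds hold at finite $\delta$, up to constant and logarithmic factors, and do not give the constant in (1).

**Fixed Confidence Analysis.** Mixing Gaussian likelihood ratios over a flat prior goes back to Robbins and Siegmund (1970); Wang and Ramdas (2023) give a modern account. Kaufmann and Koolen (2021) multiply mixture martingales across arms. Bounding the sample complexity through one integrable random time is a device from the analysis of Top-Two methods (Qin et al., 2017).

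**Ties and Greedy Sampling.** When several answers are correct, Track-and-Stop may divide its samples among them. Degenne and Koolen (2019) prevent this with a sticky rule. We show that for MCPI the greedy choice already suffices. The link between greedy sampling and minima of running averages appears in Li et al. (2023). The fact that a greedy step leaves the lower of two estimates untouched is used, for example, by Hedden and Raghavan (2026). We apply this fact to pairs of arms, at a scale beyond the reach of forced exploration.

## 3. Problem Setting

There are $K\ge2$ arms, and arm $a$ gives independent $N(\mu_a,\sigma^2)$ rewards. Like Lazzaro and Pike-Burke we take $\sigma=1$; any known variance reduces to this by rescaling.

A *position* $x\in[K-1]$ has the two arms $x,x+1$ and the size $\Delta_x=|\mu_x-\mu_{x+1}|$. It is a *change point* if $\Delta_x>0$. The class $V_{K,m}$ consists of the environments with exactly $m$ change points, no two of them consecutive. Thus distinct change points have no arm in common. Their sizes in decreasing order are $\Delta_{(1)}\ge\dots\ge\Delta_{(m)}$.

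**Definition 3.1.** Let $N\ge1$ and $\delta\in(0,1)$. A policy is *Any-$(N,\delta)$* if, in every $v\in V_{K,m}$ with $m\ge N$, it stops almost surely and returns $N$ distinct positions, which with probability greater than $1-\delta$ are all change points. It is *Exact-$(N,\delta)$* if this holds for $m=N$.

Time $t$ is the moment at which $t$ samples have been drawn, and round $t$ draws the next one. Let $T_a(t)$ and $\hat\mu_a(t)$ be the count and the empirical mean of arm $a$. Put

$$\hat\Delta_x(t)=|\hat\mu_x(t)-\hat\mu_{x+1}(t)|,\qquad n_x(t)=\min\{T_x(t),T_{x+1}(t)\}.$$

The stopping statistic is

$$Z_x(t)=\frac{T_x(t)\,T_{x+1}(t)}{2\,(T_x(t)+T_{x+1}(t))}\,\hat\Delta_x(t)^2\ \ge\ \frac{n_x(t)}4\,\hat\Delta_x(t)^2.\tag{2}$$

Write $L=\log(1/\delta)$, $\gamma=2e^39^6/\log3$ and $A=\gamma(K-1)N/\delta$. MCPI uses the threshold and the margin

$$\beta(t)=\log(At)+8\log\log(At),\qquad r(t)=\sqrt{\frac{4\log t+2\log(2\log t)+1/2}{(t^{1/4}-K)_+}}.$$

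> **Algorithm 1: MCPI** (Lazzaro and Pike-Burke, 2025)
>
> Play each arm once and set $S=[K-1]$. In each phase $j=1,\dots,N$, start from any $\hat x\in S$ and repeat the following steps, where $t$ is the current time.
>
> 1. *Update.* If $\hat\Delta_y(t)>\hat\Delta_z(t)+r(t)$ for some $y,z\in[K-1]$, let $\hat x$ be a maximizer of $\hat\Delta_x(t)$ over $x\in S$.
> 2. *Test.* If $Z_{\hat x}(t)\ge\beta(t)$, move $\hat x$ from $S$ to the output and end the phase.
> 3. *Sample.* If $\min_aT_a(t)<\sqrt t$, play a least played arm (the round is *forced*). Otherwise play the less played of $\hat x,\hat x+1$ (the round *tracks* $\hat x$).

Ties are broken arbitrarily, and $\tau$ is the time at which phase $N$ ends. The original pseudocode can also be read with the test preceding the update. Appendix F shows that the order does not matter.

## 4. Warm-Up: Correctness and a Rough Bound

Fix $v\in V_{K,m}$ with $m\ge N$. We first show that MCPI is correct and uses $O(L)$ samples on average as $\delta\to0$. The exact constant is the subject of Section 5.

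### 4.1 Stopping Time

MCPI can only err if the statistic crosses the threshold at a position with no change. This is unlikely, whatever the sampling rule.

**Proposition 4.1.** *The probability that $Z_x(t)\ge\beta(t)$ for some $t\ge K$ and some $x$ with $\Delta_x=0$ is less than $\delta$.*

The proof is in Appendix A.

### 4.2 Sampling Rule

Draw an infinite sequence of rewards for each arm in advance, to be revealed in order. Let $\rho$ be the largest $k$ such that, for some arm $a$, the average of its first $k$ rewards differs from $\mu_a$ by more than $k^{-2/5}$. Set $\rho=0$ if there is no such $k$. The Gaussian tail bound gives

$$\mathbb E[\rho^2]\le\sum_{k\ge1}2Kk^2e^{-k^{1/5}/2}<\infty,$$

and by definition

$$|\hat\Delta_x(t)-\Delta_x|\le2\,n_x(t)^{-2/5}\quad\text{whenever }n_x(t)>\rho.\tag{3}$$

Let $g$ be the smallest positive difference among the numbers $0,\Delta_1,\dots,\Delta_{K-1}$. Choose $t_0\ge K$ such that $r(t)<g/2$ and $2t^{-1/5}\le g/4$ for all $t\ge t_0$. Then

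$$R=t_0+\rho^2$$

is an integrable random time that does not depend on $\delta$.

**Lemma 4.2.** *Suppose that round $t\ge R$ belongs to phase $j$ and tracks $x$. Then:*

*(a) $x$ maximizes both $\hat\Delta_\cdot(t)$ and $\Delta_\cdot$ over $S$, and $\Delta_x\ge\Delta_{(j)}$;*

*(b) the arm played has count $n_x(t)<4\beta(t)/\hat\Delta_x(t)^2\le8\beta(t)/g^2$.*

Applying this cap to the last play of each arm gives a bound on every sample path.

**Corollary 4.3.** *There is a constant $C$, depending only on $v$ and $N$, such that $\tau\le C(R+L)$.*

Both statements are proved in Appendix B.

## 5. Identifying the Exact Constant

### 5.1 Instance Dependent Lower Bound

We first recall why (1) is the right target. The next bound comes from the change of measure behind Theorem 5.5 of Lazzaro and Pike-Burke (2025). It is not used in the proof of the main theorem.

**Proposition 5.1.** *Let $K\ge3$, and suppose the change points of $v$ are at least three apart. Every Any-$(N,\delta)$ policy satisfies*

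$$\mathbb E[\tau]\ge8(1-\delta)L\sum_{j=1}^N\frac1{\Delta_{(j)}^2}-8\log2\sum_{j=1}^m\frac1{\Delta_{(j)}^2}.$$

The spacing assumption only keeps the alternative environments inside the model. It can be dropped for policies that remain correct when change points are consecutive. See Appendix C for the proof.

### 5.2 Asymptotic Upper Bound

We use two scales between $\sqrt L$ and $L$, together with the accuracy reached at the higher one:

$$\ell=\lceil L^{3/5}\rceil,\qquad h=L^{4/5},\qquad\eta=2h^{-2/5}.$$

Note that $\eta\sqrt\ell\to0$ as $\delta\to0$. From now on $\delta$ is small enough that $\sqrt{2CL}<\ell\le h\le L$ and $\eta<g$. On the event $\{R\le\ell\}$, Corollary 4.3 and (3) give

$$\tau\le2CL<\ell^2,\qquad\text{and}\qquad|\hat\Delta_x(t)-\Delta_x|\le\eta\ \text{ whenever }n_x(t)\ge h.\tag{4}$$

Call $x$ *heavy* in a phase if some round $t$ of that phase tracks $x$ with $n_x(t)\ge h$. Only the arms of heavy positions can be played more than $h+1=o(L)$ times. By Lemma 4.2, a position that is heavy in phase $j$ costs at most about $8L/\Delta_{(j)}^2$ samples. It remains to count the heavy positions.

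**Lemma 5.2.** *There are events $G_\delta\subseteq\{R\le\ell\}$, with $\mathbb P(G_\delta)\to1$ as $\delta\to0$, on which each phase has at most one heavy position.*

If the changes have distinct sizes, this is immediate from Lemma 4.2(a), with $G_\delta=\{R\le\ell\}$.

**Edge Case (Changes of Equal Size).** Appendix I of Lazzaro and Pike-Burke (2025) asserts that concentration confines $\hat x$ to $N$ fixed change points. This does not follow when $\Delta_{(N)}=\Delta_{(N+1)}$, because concentration cannot order two equal changes. The condition in the update step was introduced for this case, but as printed it holds in every late tracking round (Appendix B).

We argue as follows instead. Each estimate is likely to dip more than $\eta$ below its true value at some sample size between $\ell$ and $h$. When two equal changes compete, only the larger estimate is resampled, so the minimum of the two never recovers from such a dip. By (4), they cannot both become heavy. The proof is in Appendix D.

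This yields the main theorem, whose proof is completed in Appendix E.

**Theorem 5.3** (Lazzaro and Pike-Burke, 2025, Theorem 5.7). *MCPI is both Exact-$(N,\delta)$ and Any-$(N,\delta)$. In every $v\in V_{K,m}$ with $m\ge N$, its stopping time satisfies (1).*

## 6. Discussion and Future Work

We have derived the guarantee for MCPI from one martingale, a cap on the count of each arm, and a monotonicity property of greedy sampling. The argument also shows that the threshold can be lowered. Appendix A applies equally to $\beta(t)=\log(At)+\log\log(At)$ with $A=3(K-1)/\delta$, so the constant $\gamma\approx2\times10^7$ is unnecessary.

Our route bypasses the finite-$\delta$ estimate that Lazzaro and Pike-Burke use as an intermediate step (their Proposition 5.6), and we do not reprove it. Finding the sharp second-order term in the presence of ties would be a natural next question.

---

# Appendix

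## Proofs for Section 4

### A. Proof of Proposition 4.1

We use Ville's inequality: a nonnegative martingale started at $b$ reaches the level $c$ with probability at most $b/c$.

Fix $x$ with $\Delta_x=0$, and freeze all counts and means after $\tau$. Put $e_a=\hat\mu_a(t)-\mu_a$ and $T_a=T_a(t)$. For each $\lambda\in\mathbb R^2$, the integrand below is a likelihood ratio martingale. By Tonelli's theorem,

$$M_t=\frac1{2\pi}\int_{\mathbb R^2}\exp\Big(\sum_{a\in\{x,x+1\}}T_a\big(\lambda_ae_a-\tfrac12\lambda_a^2\big)\Big)\,d\lambda=\frac{\exp\big(\tfrac12T_xe_x^2+\tfrac12T_{x+1}e_{x+1}^2\big)}{\sqrt{T_xT_{x+1}}}$$

is therefore a martingale for $t\ge K$, conditionally on the first $K$ samples.

Since $\mu_x=\mu_{x+1}$, the Cauchy–Schwarz inequality gives

$$\hat\Delta_x(t)^2=(e_x-e_{x+1})^2\le\Big(\frac1{T_x}+\frac1{T_{x+1}}\Big)\big(T_xe_x^2+T_{x+1}e_{x+1}^2\big).$$

Hence $M_t\ge e^{Z_x(t)}/t$. In particular, $Z_x(t)\ge\beta(t)$ implies $M_t\ge c$, where $c=A\log A$.

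At time $K$ each arm has one sample, so $\log M_K$ is half of a $\chi^2_2$ variable, which is standard exponential. By Ville's inequality,

$$\mathbb P(\exists t\ge K:M_t\ge c)\le\mathbb E\min\Big\{1,\frac{M_K}c\Big\}=\frac{1+\log c}c\le\frac2A,$$

where the last step uses $1+\log\log A\le\log A$. Summing over $x$ gives at most $2(K-1)/A<\delta$. ∎

### B. Proofs of Lemma 4.2 and Corollary 4.3

*Proof of Lemma 4.2.* The round is not forced, so every count is at least $\sqrt t>\rho$. By (3), every $\hat\Delta_y(t)$ is within $g/4$ of $\Delta_y$.

If $K\ge3$, some position is a change point and some position is not. Their estimates differ by at least $g/2>r(t)$, so the update took place and $x$ maximizes $\hat\Delta_\cdot(t)$ over $S$. If $K=2$, the same is true because $S=\{x\}$.

Unequal sizes differ by at least $g$, so $x$ also maximizes $\Delta_\cdot$ over $S$. Only $j-1$ positions have left $S$, so $\Delta_x\ge\Delta_{(j)}$. This proves (a).

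The test gave $Z_x(t)<\beta(t)$, and $\hat\Delta_x(t)\ge3g/4$. Now (b) follows from (2). ∎

*Proof of Corollary 4.3.* Take a finite $t$ with $K\le t\le\tau$. Consider the last round before time $t$ in which a given arm is played. That round either precedes $R$, or is forced, or is covered by Lemma 4.2(b). Hence

$$t=\sum_aT_a(t)\le K\big(1+R+\sqrt t+8\beta(t)/g^2\big).$$

Since $\beta(t)\le9\log(At)\le9(L+\log(\gamma KN)+\sqrt t)$, we obtain $t\le C_1(R+L+\sqrt t)$ for a constant $C_1=C_1(v,N)$. Using $C_1\sqrt t\le(t+C_1^2)/2$ and $R\ge1$, we get $t\le(2C_1+C_1^2)(R+L)$. This holds for every such $t$, and so for $\tau$. ∎

## Proofs for Section 5

### C. Proof of Proposition 5.1

For a change point $x$, let $p_x$ be the probability under $v$ that $x$ is returned. Form $v'$ by replacing $\mu_x$ and $\mu_{x+1}$ with their average. This removes the change at $x$ and creates one at each of $x\pm1$ that lies in $[K-1]$. By our assumptions, $v'\in V_{K,m'}$ for some $m'\ge m$. Under $v'$, the policy therefore returns $x$ with probability less than $\delta$.

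Lemma 1 of Kaufmann et al. (2016) states that, for any event $E$ determined at the almost surely finite stopping time $\tau$,

$$\sum_a\mathbb E_v[T_a(\tau)]\,\mathrm{KL}(v_a,v'_a)\ge\mathrm{kl}\big(\mathbb P_v(E),\mathbb P_{v'}(E)\big).$$

Here $v_a$ is the reward law of arm $a$, and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ is the binary relative entropy. Taking $E$ to be the event that $x$ is returned gives

$$\mathbb E_v[T_x(\tau)+T_{x+1}(\tau)]\ge\frac8{\Delta_x^2}\,(p_xL-\log2).$$

Sum this over the change points, whose arms are disjoint. The sum $\sum_xp_x\Delta_x^{-2}$ is the expected total of $\Delta_x^{-2}$ over the returned change points, so it is at least $(1-\delta)\sum_{j\le N}\Delta_{(j)}^{-2}$. ∎

### D. Proof of Lemma 5.2

**Every estimate dips.** For a change point $y$, let $D_y(k)$ be the absolute difference between the averages of the first $k$ rewards of its two arms. Grouping the rewards in blocks of $\ell$ shows that $(D_y(i\ell))_{i\ge1}$ has the law of

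$$\Big(\Big|\Delta_y+\frac{U_i}{i\sqrt\ell}\Big|\Big)_{i\ge1},$$

where $U$ is a random walk with $N(0,2)$ steps. Almost surely $U_i<0$ for some $i$. For that $i$, the displayed term is below $\Delta_y-\eta$ for all small $\delta$, since $\ell\to\infty$ and $\eta\sqrt\ell\to0$. Hence the event

$$G_\delta=\{R\le\ell\}\cap\{\text{every change point }y\text{ has }D_y(k)<\Delta_y-\eta\text{ for some }k\ge\ell\}$$

has probability tending to one. We work on $G_\delta$. Since $h>\rho$, any such $k$ is less than $h$.

**The algorithm sees a dip.** Suppose that $x\ne y$ are both heavy in a phase that ends at time $u$. By Lemma 4.2(a), they are change points of the same size $\Delta$. Both belong to $S$ in every round before $u$.

From round $\ell$ on, only change points are tracked, and these share no arms. An arm of $x$ or $y$ is then played only by forcing or by tracking its own position. In both cases it is a least played arm of its pair.

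Name the two positions so that $n_x$ reaches $\ell$ before $n_y$ does. Choose $k\in[\ell,h)$ with $D_y(k)<\Delta-\eta$, and let $s<u$ be the first time at which $n_y(s)=k$. By the previous paragraph, neither arm of $y$ receives its $(k+1)$th sample before the other has $k$. Both therefore have exactly $k$ samples at time $s$, and

$$\hat\Delta_y(s)=D_y(k)<\Delta-\eta.$$

**The minimum never recovers.** From time $s$ on, all four arms have count at least $\ell>\sqrt\tau$, so none of them is forced. Between times $s$ and $u$, the estimate $\hat\Delta_x$ can thus change only in a round that tracks $x$. By Lemma 4.2(a), such a round begins with $\hat\Delta_x\ge\hat\Delta_y$, and it leaves $\hat\Delta_y$ unchanged. The same holds with $x$ and $y$ exchanged. So $\min\{\hat\Delta_x,\hat\Delta_y\}$ is nonincreasing on $[s,u]$, and

$$\min\{\hat\Delta_x(u),\hat\Delta_y(u)\}<\Delta-\eta.$$

Since $n_x(u),n_y(u)\ge h$, this contradicts (4). ∎

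### E. Proof of Theorem 5.3

MCPI stops almost surely by Corollary 4.3, and it returns $N$ distinct positions. By Proposition 4.1, they are all change points with probability greater than $1-\delta$. So MCPI is Any-$(N,\delta)$, and hence also Exact-$(N,\delta)$.

On $G_\delta$, consider an arm $a$ with $T_a(\tau)\ge h+1$. In the round of its last play, its count is at least $h>\sqrt\tau$. That round is therefore not forced, and it tracks a heavy position of its phase $j$. Lemma 4.2 and (4) give

$$T_a(\tau)\le1+\frac{4\beta(2CL)}{(\Delta_{(j)}-\eta)^2}.$$

By Lemma 5.2, each phase accounts for at most two such arms. Since $\beta(2CL)=L+O(\log L)$, summing over all arms shows that on $G_\delta$,

$$\tau\le K(h+1)+\sum_{j=1}^N\frac{8\beta(2CL)}{(\Delta_{(j)}-\eta)^2}=8L\sum_{j=1}^N\frac1{\Delta_{(j)}^2}+o(L).$$

The right-hand side is deterministic. On the complement, Corollary 4.3 gives

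$$\mathbb E[\tau\mathbf 1_{G_\delta^c}]\le C\,\mathbb E[R]+CL\,\mathbb P(G_\delta^c)=o(L).$$

Adding the two contributions and dividing by $L$ proves (1). ∎

## F. Additional Discussion

### F.1 Testing Before Updating

Suppose the test precedes the update. If round $t$ tracks $x$ and is not the last of its phase, then $Z_x(t+1)<\beta(t+1)$. Since $n_x(t)\le n_x(t+1)$, Lemma 4.2(b) holds with $\beta$ and $\hat\Delta_x$ evaluated at $t+1$, where the same error bounds apply. The $N$ or fewer exceptional rounds add at most $N$ to each count, and the rest of the proof is unchanged.

### F.2 A Sticky Update

The informal description of MCPI suggests another update rule: move $\hat x$ to the empirical maximizer only when $\max_{y\in S}\hat\Delta_y(t)>\hat\Delta_{\hat x}(t)+r(t)$. Theorem 5.3 holds for this rule too.

In Lemma 4.2, the estimate at the tracked position is now within $r(t)<g/2$ of the empirical maximum. The position therefore still maximizes $\Delta_\cdot$ over $S$, so part (b) and Corollary 4.3 are unaffected.

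Lemma 5.2 then holds with $G_\delta=\{R\le\ell\}$. Once a position becomes heavy, all counts are at least $\sqrt h$, so by (3) all later errors are at most $2L^{-4/25}$. Meanwhile $r(t)\ge t^{-1/8}\ge(2CL)^{-1/8}>4L^{-4/25}$ for small $\delta$. The heavy position has maximal size in $S$, so $\hat x$ does not move again during that phase. Appendix E applies as written.
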